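\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\renewcommand{\thelemma}{S\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\sk}{\tilde k}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Passes versus Sketching Dimension\\ in the Spectral Embedding of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

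\begin{abstract}
Randomized SVD reads a symmetric $n\times n$ matrix $A$ through $g$ successive products $A\Omega$, each with $\sk$ columns. At a constant singular value ratio, its error bound becomes informative only after about $\log(n/\sk)$ such passes. We study what the best algorithm with the same access can achieve on graphs. Consider graphs with arbitrary degrees, edge weights in $[1,2]$, and a constant relative gap after the $k$th singular value. For $2\le k\le\sk\le c\sqrt n/g$ and $g\le\log n$, we prove that the minimax $\sin\Theta$ error for the $k$ leading singular vectors is
\[
\sk^{-(g-1)/2}
\]
up to a factor $(\log n)^{O(g)}$. The upper bound includes unweighted graphs. The lower bound uses real weights and holds for every adaptive algorithm in exact arithmetic. For nonnegative matrices with polynomially bounded integer entries and fixed $g$, we show that $n^{2/(g(g+1))+o(1)}$ columns per pass suffice for any constant relative error in spectral norm. For low-rank, well-conditioned random graphs with edge probabilities $O(\rho_n)$ and nonzero signal singular values of order $n\rho_n\gtrsim\log n$, two passes with polylogarithmically many columns reproduce the row-wise error rate and limit theorems of the exact SVD.
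\end{abstract}

\section{Introduction}

Spectral embedding represents the vertices of a graph by the rows of $\hat U$, the matrix of the $k$ leading singular vectors of its adjacency matrix $A$. For large graphs, $\hat U$ is commonly approximated by randomized SVD (RSVD) \cite{HMT}, which multiplies a Gaussian matrix with $\sk$ columns by $A$ a total of $g$ times. Each multiplication is a pass over the data or, when $A$ is spread over several machines, a round of communication.

Zhang and Tang \cite{ZT} asked how large $g$ must be for statistical inference. They bound the $\sin\Theta$ error of RSVD by a multiple of
\begin{equation}\label{eq:rsvd}
(n/\sk)^{1/2}\,(\hat\sigma_{k+1}/\hat\sigma_k)^{g},
\end{equation}
where $\hat\sigma_i$ are the singular values of $A$, and they also give row-wise bounds. For random graphs with average degree $n^\beta$ and $\sk\asymp\log n$, they find a phase transition. RSVD is inconsistent for $g<1/\beta$, rate-optimal for $g\ge1+1/\beta$, and asymptotically normal for $g\ge 2+1/\beta$. Their lower bound is specific to RSVD. This leaves open how many passes the \emph{problem} requires.

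For unstructured matrices, nearly logarithmically many passes are unavoidable at a constant singular value ratio \cite{KW}. We show that graphs obey a different law. For graphs with weights in $[1,2]$ and a constant relative gap, the best worst-case error is $\sk^{-(g-1)/2}$ up to $(\log n)^{O(g)}$, provided that $2\le k\le\sk\le c\sqrt n/g$ and $g\le \log n$ (Corollary~\ref{co:minimax}). In the worst case, therefore, the first pass gives essentially no accuracy, and each later pass divides the error by about $\sk^{1/2}$. The factor $n^{1/2}$ in \eqref{eq:rsvd} disappears, and the sketching dimension sets the rate of convergence.

The upper bound rests on a two-pass approximation of the whole adjacency matrix in spectral norm (Theorem~\ref{thm:approx}). We give a version for nonnegative matrices with polynomially bounded integer entries, at sketching dimension about $n^{2/(g(g+1))}$ (Theorem~\ref{thm:weights}). We then return to well-conditioned low-rank random graphs and show that the phase transition can be avoided. Two passes of polylogarithmic dimension suffice for row-wise inference throughout the range $n\rho_n\gtrsim\log n$ (Corollary~\ref{co:rg}).

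Our results count passes and columns. The computation between passes takes polynomial time but uses dense eigendecompositions, so we do not claim a saving in arithmetic. We have no matching lower bound for Theorem~\ref{thm:weights}.

\subsection{Notation}

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. For $n\times k$ matrices, $d_{2,\infty}(V,V')=\min_W\|V-V'W\|_{2,\infty}$ over orthogonal $W$. The orthogonal projection onto a subspace $\cK$ is $P_\cK$. For index sets, $A[S,T]$ is a submatrix, $A(i,T)=\sum_{j\in T}A_{ij}$, and $A(S,j)=\sum_{i\in S}A_{ij}$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

Let $\cA_n$ be the set of symmetric $n\times n$ matrices with entries in $\{0\}\cup[1,2]$. It contains the adjacency matrix of every undirected graph, with loops allowed. The largest row sum of $A$ is denoted by $D$.

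\subsection{Sketching algorithms}

A \emph{pass of dimension $\sk$} chooses $\Omega\in\R^{n\times\sk}$ and receives $A\Omega$. The choice may depend on earlier passes and on internal randomness, and there is no other access to $A$. RSVD and block Krylov methods \cite{MM} are of this form. Our upper bound is attained by the following procedure.

\begin{algo}\label{alg}
The inputs are $k\le\sk$ and $g\ge2$.
\begin{enumerate}
\item Use two passes to compute the approximation $\tilde A$ of Theorem~\ref{thm:approx}(a), with the best accuracy that $\sk$ allows. Let $\tilde U_2$ contain its $k$ leading singular vectors.
\item For $t=2,\dots,g-1$, use one pass to compute $A\tilde U_t$. With $P=\tilde U_t\tilde U_t^\top$, let $\tilde U_{t+1}$ contain the $k$ leading singular vectors of
\[
A_t=AP+PA-PAP+(I-P)\tilde A(I-P).
\]
\item Return $\tilde U_g$.
\end{enumerate}
\end{algo}

\section{Theoretical results}\label{sec:main}

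We begin with the approximation of $A$ itself. No gap, rank or distributional assumption is needed.

\begin{theorem}\label{thm:approx}
Let $A\in\cA_n$ and $\epsilon\in(0,1)$. In each of the following cases, a randomized algorithm with $\{0,1\}$-valued sketching matrices returns a symmetric $\tilde A$ such that $\|\tilde A-A\|\le\epsilon\|A\|$ with probability at least $1-n^{-4}$.
\begin{enumerate}
\item[(a)] Two passes of dimension $C\epsilon^{-2}\log^8n$.
\item[(b)] One pass of dimension $C\kappa^2\epsilon^{-2}\log^5n$, if $D\le\kappa\|A\|$ for a known $\kappa\ge1$.
\item[(c)] One pass of dimension $C\epsilon^{-1}n^{1/2}\log^4n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $A\in\cA_n$ satisfy $\hat\sigma_k>\hat\sigma_{k+1}$, and let $\sk\ge k$ and $g\ge2$. With probability at least $1-n^{-4}$, the output of Algorithm~\ref{alg} satisfies
\[
\|\sin\Theta(\tilde U_g,\hat U)\|\le\Bigl(\frac{C\log^4n}{\sk^{1/2}}\cdot\frac{\hat\sigma_1}{\hat\sigma_k-\hat\sigma_{k+1}}\Bigr)^{g-1}.
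\]
\end{theorem}

\begin{remark}[Ideas behind Theorem~\ref{thm:approx}]
If all degrees are near $D$, we sample columns at rate about $1/D$. Each row then has few sampled entries, and sparse recovery finds them. With unequal degrees this fails: a column of high degree must be sampled at a high rate, and at that rate the rows are no longer sparse.

Repeatedly removing light rows and columns sorts the entries into groups that admit different sampling rates. Done directly, this takes logarithmically many passes. We carry out the whole removal process inside randomly sampled blocks of $A$, which can be recovered exactly in one pass. This classifies the sampled columns, and the second pass needs nothing more. It yields unbiased estimates $X$ of $A$ with $\|\E X^\top X\|\lesssim\|A\|^2\log n$. Their average can be far from $A$, because $\E XX^\top$ can be large. The symmetry of $A$ supplies the missing directions (Lemma~\ref{lem:mean}).
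\end{remark}

\subsection{Lower bound and the minimax rate}

Let $\cA_{n,k}$ be the set of nonzero $A\in\cA_n$ with $\hat\sigma_k-\hat\sigma_{k+1}\ge\hat\sigma_1/3$.

\begin{theorem}\label{thm:lower}
Let $g\ge1$, $2\le k\le\sk$ and $n\ge C(g\sk)^2$. Consider any randomized algorithm that makes $g$ passes of dimension $\sk$ in exact real arithmetic and returns an $n\times k$ matrix $\tilde U$ with orthonormal columns. There is an $A\in\cA_{n,k}$ on which, with probability at least $0.9$,
\[
\|\sin\Theta(\tilde U,\hat U)\|\ge\frac{c^g}{(g\sk)^{(g-1)/2}\log^{g/2}(g\sk)}.
\]
\end{theorem}

Let $e_g(n,k,\sk)$ be the infimum of the $\sin\Theta$ errors that some such algorithm guarantees, with probability at least $1/2$, on every $A\in\cA_{n,k}$. Theorems~\ref{thm:upper} and~\ref{thm:lower}, with the trivial bound $e_1\le1$, give our main result.

\begin{corollary}\label{co:minimax}
If $1\le g\le\log n$ and $2\le k\le\sk\le c\sqrt n/g$, then
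\[
(C\log n)^{-g}\,\sk^{-(g-1)/2}\le e_g(n,k,\sk)\le(C\log^4n)^{g-1}\,\sk^{-(g-1)/2}.
\]
In particular, for fixed $g$ and $k\ge2$, and $\sk\asymp n^\phi$ with $0<\phi<1/2$, we have $e_g=n^{-\phi(g-1)/2+o(1)}$.
\end{corollary}

\begin{remark}
Error $c/\sqrt{\log n}$ on $\cA_{n,2}$ requires dimension of order $\sqrt n$ in one pass, but only polylogarithmic dimension in two. By Theorem~\ref{thm:approx}(c), the threshold $\sqrt n$ is correct up to logarithms. Real weights are needed for a lower bound in exact arithmetic, since one product with $(1,2,4,\dots)^\top$ determines a binary matrix. Algorithm~\ref{alg} uses no such encoding: its sketching matrices are binary or have orthonormal columns.
\end{remark}

\subsection{Widely varying weights}

The exact recovery of sampled blocks depends on the nonzero entries having comparable size. For count matrices we have the following substitute.

\begin{theorem}\label{thm:weights}
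Fix $g\ge2$ and $C_0>0$. Let $A$ be symmetric with integer entries in $[0,n^{C_0}]$, and let $\epsilon\in(0,1)$. With $g$ passes of dimension
\[
O\bigl(\epsilon^{-2}\,n^{2/(g(g+1))}\log^{Cg}n\bigr),
\]
one can compute a symmetric $\tilde A$ such that $\|\tilde A-A\|\le\epsilon\|A\|$ with probability at least $1-n^{-4}$. The implied constant depends only on $g$ and $C_0$.
\end{theorem}

For $g=2,3,4$ the powers of $n$ are $n^{1/3}$, $n^{1/6}$ and $n^{1/10}$. At a constant singular value ratio, \eqref{eq:rsvd} requires $\sk\asymp n$ for every fixed $g$.

\subsection{Comparison with existing results}

At a constant singular value ratio, the standard spectral norm guarantees for subspace iteration and block Krylov methods use logarithmically many passes \cite{HMT,MM,ZT}. Single-pass methods have errors governed by the Frobenius norm of the tail \cite{TYUC}. For general matrices this is largely unavoidable. Simchowitz, El Alaoui and Recht \cite{SER} prove a logarithmic lower bound on the number of products. Kacham and Woodruff \cite{KW} prove that $\Omega(\log(n^2/s)/\log\log n)$ rounds are needed with $s$ linear measurements per round. Their hard instances are dense signed Gaussian matrices. Theorems~\ref{thm:upper} and~\ref{thm:weights} show that the bound on rounds does not carry over to graphs or count matrices.

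Work on graph queries mostly concerns connectivity, cuts and Laplacians. Auza and Lee \cite{AL} find a spanning forest with polylogarithmically many adaptive adjacency products. Jambulapati et al.\ \cite{JL} approximate a Laplacian with polylogarithmically many adaptive products. Kenneth-Mordoch and Krauthgamer \cite{KK} trade rounds against cut queries for cut sparsifiers, and Kapralov et al.\ \cite{KL} obtain a spectral sparsifier from one sketch of the incidence matrix. A relative approximation of the Laplacian controls the adjacency matrix only to order $\epsilon D$, and $D/\|A\|$ can be of order $\sqrt n$. If entries can be sampled individually, entrywise sparsification \cite{AM} is available. The product model does not allow this, because all rows share one sketching matrix.

Several of our tools adapt known ideas. Becker et al.\ \cite{Be} reconstruct graphs of bounded degeneracy by peeling, and Musco and Ramesh \cite{MR} relate degeneracy to matrix--vector queries for a known sparsity pattern. Lemma~\ref{lem:layers} is a two-threshold form of the layering in \cite{BE}. Lemma~\ref{lem:mean} combines spectral truncation \cite{Mi} with a halving recursion in the spirit of \cite{LLV}. Step~2 of Algorithm~\ref{alg} is the subspace projected approximate matrix update of \cite{SPAM}. Gaussian conditioning and rotational invariance are standard in query lower bounds \cite{SER,DEM}. Section~\ref{sec:rg} uses a noisy power method \cite{HP}.

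\section{Random graph inference}\label{sec:rg}\subsection{Row-wise error bounds}

In homogeneous random graphs no pass is needed to sort the degrees. Two passes then give uniform control of the rows. We state this under deterministic conditions.

\begin{theorem}\label{thm:row}
Let $\kappa\ge k$ be a known constant and let $\epsilon\in(0,1)$. Suppose that $A\in\cA_n$ satisfies $\hat\sigma_k>\hat\sigma_{k+1}$ and
\begin{equation}\label{eq:reg}
\hat\sigma_k\ge D/\kappa,\qquad\hat\sigma_{k+1}\le\kappa\sqrt D .
\end{equation}
With two passes of dimension $C_\kappa\epsilon^{-2}\log^5n$, one can compute $\tilde U\in\R^{n\times k}$ such that, with probability at least $1-2n^{-4}$,
\[
d_{2,\infty}(\tilde U,\hat U)\le\epsilon D^{-1/2}\|\hat U\|_{2,\infty}.
\]
\end{theorem}

\subsection{Exact recovery and normal approximation}

Let the upper triangular entries of $A$ be independent Bernoulli variables. Assume that $M=\E A$ has fixed rank $k$, entries $O(\rho_n)$, and nonzero singular values of order $n\rho_n\gtrsim\log n$. Let $U$ contain its singular vectors, so that $\|U\|_{2,\infty}=O(n^{-1/2})$. With probability tending to one,
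\begin{equation}\label{eq:known}
D\asymp n\rho_n,\qquad\|A-M\|=O(\sqrt{n\rho_n}),\qquad d_{2,\infty}(\hat U,U)=O\Bigl(\frac{\sqrt{\log n}}{n\sqrt{\rho_n}}\Bigr).
\end{equation}
The first bound follows from Chernoff's inequality and the second is in \cite{LR}. For the third, see \cite[Section 3.1]{ZT} and the references there. These bounds imply \eqref{eq:reg} and $\|\hat U\|_{2,\infty}=O(n^{-1/2})$. Taking $\epsilon=1/\log n$ in Theorem~\ref{thm:row} gives the following.

\begin{corollary}\label{co:rg}
In this model, two passes of dimension $O(\log^7n)$ give $\tilde U$ such that, with probability tending to one,
\[
d_{2,\infty}(\tilde U,\hat U)=O\Bigl(\frac1{n\sqrt{\rho_n}\log n}\Bigr).
\]
\end{corollary}

Hence $\tilde U$ has the row-wise rate in \eqref{eq:known}. By Slutsky's lemma, every limit theorem for a row of $\hat U$ at the scale $n^{-1}\rho_n^{-1/2}$ also holds for $\tilde U$, after an orthogonal alignment. This includes the normal approximation for which \cite{ZT} uses $2+1/\beta$ passes.

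For a stochastic blockmodel, suppose that the block proportions are fixed and positive, the block matrix is fixed with distinct rows, and $n\rho_n/\log n\to\infty$. Distinct rows of $U$ are then at distance $\gtrsim n^{-1/2}$, while the row errors are $o(n^{-1/2})$. Single-linkage clustering of the rows of $\tilde U$ therefore recovers all labels with probability tending to one.

\section{Future directions}

We do not know whether the exponent in Theorem~\ref{thm:weights} has the right order in $g$, or whether a bounded number of passes of polylogarithmic dimension could suffice for all count matrices. It would also be useful to prove Theorem~\ref{thm:lower} for binary matrices under a bound on precision. Finally, a practical method would need smaller logarithmic factors and nearly linear computation between passes.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

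\section{Proofs for Section~\ref{sec:main}}

In the upper bounds we may assume that the stated dimension is less than $n$, since otherwise we take $\Omega=I$. In particular, $n$ is large and $\epsilon\ge n^{-1/2}$. We also assume $A\ne0$, which is checked from $A\one$. We write \emph{whp} for an event with failure probability $O(n^{-7})$. The constants are chosen to ensure this, and a union bound then gives the stated probabilities. Put $L=\lfloor\log_2n\rfloor+1$ and $\Lambda=C\log n$ with $C$ large.

\subsection{Technical lemmas}

We use three published results.
\begin{enumerate}
\item[(F1)] \emph{Matrix Bernstein} \cite{Tr}. Let $\bar Y$ be the average of $s$ independent copies of a random matrix $Y$ of order at most $n$. If $\|Y\|\le b$ and $\|\E YY^\top\|,\|\E Y^\top Y\|\le v$, then
\[
\mathbb P(\|\bar Y-\E Y\|>t)\le2n\exp\{-st^2/(2v+4bt/3)\}.
\]
\item[(F2)] \emph{Sparse recovery} \cite{BGIKS}. For each $s$ there is a binary $n\times O(s\log n)$ matrix $\Phi_s$ such that linear programming recovers every $s$-sparse $a\in\R^n$ from $a^\top\Phi_s$.
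\item[(F3)] \emph{$\ell_1$ sampling} \cite{JW}. There is a random linear sketch of dimension $\log^{O(1)}n$ with the following property. Applied to a nonzero vector $a$ with polynomially bounded integer entries, it yields an index whose law is within $n^{-10}$ of $(|a_j|/\|a\|_1)_j$ in total variation.
\end{enumerate}
A pass applies the same sketch to all rows of $A$ at once. Setting the rows of $\Omega$ outside a set $T$ to zero restricts this sketch to the columns in $T$.

\begin{lemma}\label{lem:block}
Let $A\in\cA_n$, $xy\ge\|A\|^2$ and $h\ge\log n$. Let $S$ include indices independently with probability at most $h/y$, and let $T$ do so with probability at most $h/x$. Then whp one pass of dimension $O(h\log n)$ recovers $A[S,T]$.
\end{lemma}

\begin{proof}
Every nonempty block $A[\cI,\cJ]$ has a row with sum at most $x$ or a column with sum at most $y$. Otherwise its total weight would exceed both $x|\cI|$ and $y|\cJ|$, and hence $\|A\|\sqrt{|\cI||\cJ|}$. We can therefore order all rows and columns together so that each row has weight at most $x$ in later columns, and each column has weight at most $y$ in later rows.

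Nonzero entries are at least $1$. By Chernoff's inequality, whp each row has at most $s=\lceil Ch\rceil$ nonzero entries in later columns from $T$. The same holds for columns and $S$. Every nonempty sub-block of $A[S,T]$ then has a row or column with sum at most $2s$, namely its earliest one.

Query $[\Phi_{2s},\one]$ restricted to $T$, and again restricted to $S$. By symmetry, this gives the sketch and sum of each row and column of $A[S,T]$. Choose a row or column with sum at most $2s$. It is $2s$-sparse, so (F2) recovers it. Subtract its entries from the other sketches and sums, delete it, and repeat.
\end{proof}

Nested sets $\cI_1\supseteq\dots\supseteq\cI_{L+1}$ and $\cJ_1\supseteq\dots\supseteq\cJ_{L+1}$ form an \emph{$(x,y)$-layering} if, for every $t\le L$,
\begin{equation}\label{eq:layer}
\begin{aligned}
A(i,\cJ_t)&>x\quad(i\in\cI_{t+1}),&A(i,\cJ_t)&\le4x\quad(i\in\cI_t\setminus\cI_{t+1}),\\
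A(\cI_t,j)&>y\quad(j\in\cJ_{t+1}),&A(\cI_t,j)&\le4y\quad(j\in\cJ_t\setminus\cJ_{t+1}).
\end{aligned}
\end{equation}
We build layerings by the following \emph{threshold rule}. Given $\cI_t$ and $\cJ_t$, keep a row if a fresh unbiased estimate of $A(i,\cJ_t)$ exceeds $2x$. The estimate must be exact, or a sum of independent terms in $[0,2x/\Lambda]$. Treat columns in the same way, with $y$ in place of $x$. Chernoff's inequality and a union bound give \eqref{eq:layer} whp. Estimates for different rows need not be independent.

\begin{lemma}\label{lem:layers}
Let $A$ be nonnegative and $xy\ge2\|A\|^2$. For any $(x,y)$-layering, $\cI_1\times\cJ_1$ is the disjoint union, over $t\le L$, of the \emph{row rectangles} $(\cI_t\setminus\cI_{t+1})\times\cJ_t$ and the \emph{column rectangles} $\cI_{t+1}\times(\cJ_t\setminus\cJ_{t+1})$.
\end{lemma}

\begin{proof}
We have $x^2|\cI_{t+1}|\le\|A\one_{\cJ_t}\|^2\le\|A\|^2|\cJ_t|$, and likewise $y^2|\cJ_{t+1}|\le\|A\|^2|\cI_t|$. Thus $|\cI_t||\cJ_t|$ falls by a factor of at least four at each step. Since $n^24^{-L}<1$, the set $\cI_{L+1}\times\cJ_{L+1}$ is empty.
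\end{proof}

\begin{lemma}\label{lem:mean}
Let $X$ be a random $n\times n$ matrix with symmetric mean $A$ and $\E X^\top X\preceq\nu^2I$, where $\nu$ is known. For $\eta\in(0,1)$, from $C\eta^{-2}\log^3n$ independent copies of $X$ one can compute a symmetric $\tilde A$ with $\|\tilde A-A\|\le\eta\nu$ whp.
\end{lemma}

\begin{proof}
Scale so that $\nu=1$. We first describe one step on a space of dimension $d\le n$. It uses $\lceil R^2\Lambda\rceil$ copies, where $R=14\sqrt L/\eta$. Let $\Pi$ project onto the left singular vectors of $X$ with singular values above $R$. Define
\[
Y=(I-\Pi)X,\qquad Z=YY^\top+R^2\Pi,\qquad\Sigma=I+\E Z,\qquad\bar\Sigma=I+\bar Z,
\]
where $\bar Z$ is the sample average. Then $Z\preceq R^2I$ and $Z\preceq XX^\top$, so $\tr\Sigma\le2d$.

Apply (F1) to $\Sigma^{-1/2}Z\Sigma^{-1/2}$ with $b=v=R^2$, and to $\Sigma^{-1/2}Y$ with $b=R$ and $v=1$. Whp,
\[
\tfrac12\Sigma\preceq\bar\Sigma\preceq\tfrac32\Sigma,\qquad\|\Sigma^{-1/2}(\bar Y-\E Y)\|\le1/R.
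\]
The bias is $A-\E Y=\E\Pi X$. Since $R^2\E\Pi\preceq\Sigma$, for unit vectors $u,w$ we have
\[
|u^\top\Sigma^{-1/2}(\E\Pi X)w|\le(\E\|\Pi\Sigma^{-1/2}u\|^2)^{1/2}(\E\|Xw\|^2)^{1/2}\le1/R.
\]
Let $P$ project onto the eigenvectors of $\bar\Sigma$ with eigenvalues at most $6$. As $\tr\bar\Sigma\le3d$, the rank of $I-P$ is less than $d/2$. Also $\|P\Sigma^{1/2}\|^2\le12$, so $\|P(\bar Y-A)\|\le7/R$.

Start with $Q_0=I$. At step $\ell$, apply this construction to fresh copies of $Q_{\ell-1}XQ_{\ell-1}$ on the range of $Q_{\ell-1}$. The hypotheses are preserved. We obtain a projection $P_\ell$ and an estimate $P_\ell\bar Y_\ell$ of $B_\ell=P_\ell AQ_{\ell-1}$. Put $Q_\ell=Q_{\ell-1}-P_\ell$. This is zero after at most $L$ steps. By the symmetry of $A$,
\[
A=\sum_\ell(Q_{\ell-1}AQ_{\ell-1}-Q_\ell AQ_\ell)=\sum_\ell B_\ell+\Bigl(\sum_\ell B_\ell Q_\ell\Bigr)^{\!\top}.
\]
Replace each $B_\ell$ by its estimate and symmetrize. The errors in each sum have orthogonal ranges, so the total error is at most $14\sqrt L/R=\eta$.
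\end{proof}

We may also assume that an upper bound $\lambda\ge\|A\|$ is given, and aim for error $\epsilon\lambda$. This follows from Lepski's selection rule. Run all $O(\log n)$ relevant powers of two $\lambda$ in parallel, letting a failed run return zero. Choose the smallest $\lambda$ such that $\|\tilde A_\lambda-\tilde A_\mu\|\le2\epsilon\mu$ for all guesses $\mu\ge\lambda$. The smallest guess $\lambda_*\ge\|A\|$ qualifies, so the chosen estimate has error at most $3\epsilon\lambda_*\le6\epsilon\|A\|$. The cost is a factor $O(\log n)$ in dimension.

\subsection{Proof of Theorem~\ref{thm:approx}}

For part (a), let $N=\lceil C\epsilon^{-2}\log^4n\rceil$. Let $x$ run over $1,2,4,\dots$, up to the first power of two that is at least $2n$. For each $x$ put $y=2\lambda^2/x$. We first define the estimates and then show that two passes compute them.

\paragraph{Layerings.}
For each $x$ and each $t\le L$, draw independent sets $S_t$ and $T_t$. They include each index with probabilities $p=\min(1,\Lambda/y)$ and $p'=\min(1,\Lambda/x)$, respectively. Start from $\cI_1=\cJ_1=[n]$ and apply the threshold rule with the estimates
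\[
A(i,\cJ_t\cap T_t)/p'\qquad\text{and}\qquad A(\cI_t\cap S_t,j)/p.
\]
Whp this gives an $(x,y)$-layering for every $x$.

Let $x_{ij}$ be the smallest $x$ for which $(i,j)$ lies in a row rectangle. It exists, because for $x\ge2n$ every row is removed at the first step. If $x_{ij}=x\ge2$, Lemma~\ref{lem:layers} places $(i,j)$ in a column rectangle of the layering for $x/2$. Each column meets at most one such rectangle. By \eqref{eq:layer},
\begin{equation}\label{eq:col}
\sum_{i:\,x_{ij}=x}A_{ij}\le16\lambda^2/x\qquad(x\ge2).
\end{equation}

\paragraph{Unbiased estimates.}
Independently of the layerings, draw independent uniform variables $\tau_{bj}\in[0,1]$ for $b\le N$ and $j\le n$. Set
\[
X^{(b)}_{ij}=A_{ij}\,x_{ij}\,\mathbb I\{\tau_{bj}\le1/x_{ij}\}.
\]
Given the layerings, these matrices are independent copies of a matrix $X$ with mean $A$ and independent columns. Using \eqref{eq:col} and $A_{ij}\le2$,
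\[
\E X^\top X=A^2+\diag\Bigl(\sum_iA_{ij}^2(x_{ij}-1)\Bigr)_{j\le n}\preceq C\lambda^2(\log n)I.
\]
Lemma~\ref{lem:mean} turns the $N$ copies into an estimate with error at most $\epsilon\lambda$.

\paragraph{First pass.}
For each $x$, define
\[
F=\{j:\min_b\tau_{bj}\le1/x\},\qquad S=\bigcup_tS_t,\qquad T=F\cup\bigcup_tT_t.
\]
None of these sets depends on $A$. Lemma~\ref{lem:block}, with $h=N+L\Lambda$, recovers $A[S,T]$ whp. The threshold rule for a row in $S$ or a column in $T$ uses only entries of this block. By induction on $t$, we learn $\cI_t\cap S$ and $\cJ_t\cap T$ for all $t$.

\paragraph{Second pass.}
For each $x$ and $t$, query the indicator vectors of $\cJ_t\cap T_t$ and $\cI_t\cap S_t$. The responses determine the complete layerings, and hence every $x_{ij}$. In the same pass, query $\Phi_{CN}$ restricted to the known set $\cJ_t\cap F$.

A row in $\cI_t\setminus\cI_{t+1}$ has at most $4x$ nonzero entries in $\cJ_t$. The set $F$ is independent of the layering and includes indices with probability at most $N/x$. So whp at most $CN$ of these entries lie in $F$, and (F2) recovers them. These are all the entries needed to form $X^{(1)},\dots,X^{(N)}$.

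Each triple $(\lambda,x,t)$ uses $O(N\log n)$ columns. The total is $O(N\log^4n)$, which proves (a).

\paragraph{Parts (b) and (c).}
Take $X=A\diag(\xi_j/p)$ with independent Bernoulli$(p)$ variables $\xi_j$. Use $p=\min(1,\kappa/\lambda)$ in (b) and $p=\min(1,2n/\lambda^2)$ in (c). In both cases,
\[
\E X^\top X\preceq A^2+2D(p^{-1}-1)I\preceq3\lambda^2I.
\]
Thus $N=\lceil C\epsilon^{-2}\log^3n\rceil$ copies suffice. It remains to recover the columns sampled in any copy.

In (b), whp each row has $O(NpD+\log n)=O(N\kappa^2)$ nonzero sampled entries, and (F2) applies. In (c), apply Lemma~\ref{lem:block} with $S=[n]$, $y=\sqrt{Nn}$, $x=\lambda^2/y$ and $h=2y$, noting that $Np\le h/x$. Including the guesses for $\lambda$ gives the stated dimensions.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:refine}

Write $\Delta=\hat\sigma_k-\hat\sigma_{k+1}$ and $\delta=C\hat\sigma_1\sk^{-1/2}\log^4n$. We may assume $\delta\le\Delta/2$, since otherwise the claim is trivial. Theorem~\ref{thm:approx}(a) gives $\|\tilde A-A\|\le\delta$.

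Let $P_1=0$, $A_1=\tilde A$, and $P_t=\tilde U_t\tilde U_t^\top$ for $t\ge2$. Put $\theta_t=\|(I-P_t)\hat U\|$. Then
\[
A-A_t=(I-P_t)(A-\tilde A)(I-P_t),
\]
so $\|A-A_t\|\le\delta$ and $\|(A-A_t)\hat U\|\le\delta\theta_t$. For $Z=(I-P_{t+1})\hat U$ we have
\[
Z\,(\hat U^\top A\hat U)=A_tZ+(I-P_{t+1})(A-A_t)\hat U.
\]
By Weyl's inequality, $\|A_tZ\|\le(\hat\sigma_{k+1}+\delta)\|Z\|$. Hence $\hat\sigma_k\theta_{t+1}\le(\hat\sigma_{k+1}+\delta)\theta_{t+1}+\delta\theta_t$, and $\theta_{t+1}\le(2\delta/\Delta)\theta_t$. Since $\theta_1=1$, the result follows.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following standard Gaussian bounds, each with failure probability at most $2e^{-cd}$ (see \cite{DS}). A GOE matrix of order $d$ with off-diagonal variance $1$ has norm at most $3\sqrt d$. A standard Gaussian matrix with at least $0.99d$ rows and at most $0.01d$ columns has smallest singular value at least $\sqrt d/2$. A uniform unit vector in dimension at least $0.99d$ is at distance at least $1/2$ from a fixed subspace of dimension at most $0.01d$.

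\paragraph{The input distribution.}
Let $d=C_1g\sk$ for a large integer $C_1$, and put
\[
\sigma=(64\log d)^{-1/2},\qquad\eta=\sigma/\sqrt d.
\]
Take $400d$ disjoint cliques of $d$ vertices each, and one hub joined to all their vertices. Clique $a$ has weight matrix $B_a$, and its edges to the hub have weights $u_a$, where
\[
B_a=\tfrac32\one\one^\top+\sigma W_a,\qquad u_a=\tfrac32\one+\sigma z_a.
\]
The $W_a$ are GOE matrices and the $z_a$ are standard Gaussian vectors, all independent. Label the vertices of this component by a uniform random permutation. Add $k-2$ fixed all-ones diagonal blocks of order $30d$, and pad with isolated vertices. This fits within $n\ge C(g\sk)^2$ vertices.

Let $\cG$ be the event that all the random weights lie in $[1,2]$ and all $\|W_a\|\le3\sqrt d$. Its probability is $1-O(1/d)$. On $\cG$ we have $\|B_a\|\le2d$. The edges at the hub form a matrix of rank two, whose two nonzero singular values lie in $[20d,40d]$. Thus $A$ has $k$ singular values in $[18d,42d]$, and the rest are at most $2d$. In particular, $A\in\cA_{n,k}$.

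Let $\lambda$ be the largest eigenvalue of the random component and $v$ a corresponding unit eigenvector. Denote its hub coordinate by $v_0\ge0$ and its part on clique $a$ by $v_a$. Then
\begin{equation}\label{eq:eig}
\lambda v_a=B_av_a+v_0u_a.
\end{equation}
On $\cG$ we have $\lambda\in[18d,42d]$, and $v$ lies in the span of $\hat U$. Equation \eqref{eq:eig} gives $\|v_a\|\le v_0/(8\sqrt d)$. Summing squares gives $v_0\ge1/3$.

Fix the internal randomness of the algorithm. It suffices to show that $\cG$ and the claimed error bound hold together with probability at least $0.9$ over the input.

\paragraph{The first sketch does not single out the hub.}
Let $\omega^\top$ be the row of the first sketching matrix at the hub, and let $\Omega_a$ contain its rows on clique $a$. Call $a$ \emph{good} if $\omega=\Omega_a^\top w$ for some $\|w\|\le1$.

Consider the matrix formed by these $d+1$ rows. The leverage score of the hub row is $\|w\|^2/(1+\|w\|^2)$ for the shortest solution $w$, and it is $1$ if there is no solution. The scores sum to at most $\sk$, and the rows are exchangeable. So $a$ fails to be good with probability at most $2\sk/d$. At least half of the cliques are therefore good, except with probability at most $4\sk/d$.

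Condition on the labels and fix a good clique $a$. Condition also on the weights of all other cliques and their edges to the hub. Write $W,z$ for $W_a,z_a$. Regard the output $\tilde U$ as sketching matrix number $g+1$. Let $\cK_t\subseteq\R^d$ be spanned by $\one$ and the columns of the first $t$ sketching matrices, restricted to the clique. Then $\dim\cK_t\le3g\sk$, and the shortest solution $w$ lies in $\cK_1$.

The first response on the clique is $(B_a+u_aw^\top)\Omega_a$. Its contribution to the response at the hub is $u_a^\top\Omega_a$. So $\cK_2$ is determined by
\[
(W+zw^\top)P_{\cK_1}\qquad\text{and}\qquad P_{\cK_1}z.
\]
In orthonormal bases, the block of $W$ from $\cK_1$ to $\cK_1^\perp$ is standard Gaussian. Given these two quantities, $P_{\cK_1^\perp}z$ is therefore Gaussian with covariance $(1+\|w\|^2)^{-1}P_{\cK_1^\perp}$. Anderson's inequality and the chi-square lower tail give $\|P_{\cK_2^\perp}z\|\ge\sqrt d/2$, except with probability $e^{-cd}$. Projecting \eqref{eq:eig} onto $\cK_2^\perp$, we then have on $\cG$
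\begin{equation}\label{eq:base}
\dist(v_a,\cK_2)\ge\frac\sigma\lambda\bigl(v_0\|P_{\cK_2^\perp}z\|-\|Wv_a\|\bigr)\ge\frac{\sigma v_0}\lambda\Bigl(\frac{\sqrt d}2-\frac38\Bigr)\ge c\eta.
\end{equation}

\paragraph{Later passes.}
Let $2\le t\le g$, and condition on $z,WP_{\cK_1},\dots,WP_{\cK_t}$. These determine the first $t$ responses, and hence $\cK_{t+1}$. The compression of $W$ to $\cK_t^\perp$ is still GOE. This follows by induction from orthogonal invariance and the independence of GOE blocks, since each $\cK_s$ is determined before $WP_{\cK_s}$ is revealed.

Let $\cL=\cK_t+W\cK_t+\operatorname{span}(z)$. This subspace is fixed by the conditioning and has dimension at most $7g\sk\le d/100$. Let $f$ and $f'$ be the components of $v_a$ in $\cL\cap\cK_t^\perp$ and $\cL^\perp$, respectively. Projecting \eqref{eq:eig} onto $\cL^\perp$ gives
\[
\lambda f'=\sigma P_{\cL^\perp}W(f+f').
\]
The block of $W$ from $\cL\cap\cK_t^\perp$ to $\cL^\perp$ is a tall standard Gaussian matrix. On $\cG$, outside an event of probability $2e^{-cd}$, we thus have
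\[
(\lambda+3\sigma\sqrt d)\|f'\|\ge\tfrac12\sigma\sqrt d\,\|f\|.
\]
It follows that $\|f'\|\ge c\eta\|f+f'\|=c\eta\dist(v_a,\cK_t)$.

Now let $O$ be an orthogonal map of $\R^d$ that fixes $\cL$ pointwise. Replacing $W$ by $OWO^\top$ preserves the conditional law. Since $O$ fixes $\one$ and $u_a$, it replaces $v_a$ by $Ov_a$. So the direction of $f'$, when $f'\neq0$, is conditionally uniform in $\cL^\perp$. Outside a further event of probability $2e^{-cd}$,
\begin{equation}\label{eq:step}
\dist(v_a,\cK_{t+1})\ge\dist(f',P_{\cL^\perp}\cK_{t+1})\ge\tfrac12\|f'\|\ge c\eta\dist(v_a,\cK_t).
\end{equation}
We have not conditioned on $\cG$ in any of these probability calculations.

\paragraph{Putting the bounds together.}
Take a union bound over good cliques and passes. The total failure probability is $O(1/d+\sk/d+gd\,e^{-cd})$, which is below $0.1$ for large $C_1$. Otherwise, \eqref{eq:base} and \eqref{eq:step} give $\dist(v_a,\cK_{g+1})\ge(c\eta)^g$ on at least $200d$ disjoint cliques. Hence
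\[
\|\sin\Theta(\tilde U,\hat U)\|\ge\dist(v,\operatorname{span}\tilde U)\ge\sqrt{200d}\,(c\eta)^g.
\]
Substituting the values of $d$ and $\eta$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:weights}}

Measure weights in units of the given bound $\lambda\ge\|A\|$, so that $\|A\|\le1$. Put $K=n^{2/(g(g+1))}$. By (F3) and coupling, whp we may treat the samples drawn from any row or column of a block as having exactly the distribution proportional to its entries. Samples from different copies of the sketch are independent.

For a rectangle $\cI\times\cJ$, define its \emph{size} as $s=\sqrt{|\cI||\cJ|}$. Define its \emph{load} $\pi$ as the largest row sum of $A[\cI,\cJ]$ times its largest column sum. By Cauchy--Schwarz, $\pi\le s$.

\paragraph{One splitting pass.}
We claim that one pass of dimension $K\log^{O(1)}n$ splits a rectangle into $O(\log^3n)$ rectangles. Whp each of these has size $s'$ and load $\pi'$ satisfying
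\begin{equation}\label{eq:split}
\pi'\le128K,\qquad\text{or}\qquad\pi'\le\pi/K\ \text{ and }\ s'\le s/(K\pi').
\end{equation}
In this pass, obtain the row and column sums of the block. Also obtain $L$ batches of $\lceil8K\Lambda\rceil$ samples from each row and column. Group the rows, and separately the columns, by the dyadic scale of their sums. There are $O(\log^2n)$ pairs of groups. A pair involving zero sums has load zero.

Consider another pair $\cI_1\times\cJ_1$, and let $r$ and $r'$ be the largest of the measured sums in its two groups. Then $rr'\le\pi$. As in Lemma~\ref{lem:layers}, $|\cI_1|r^2/4\le|\cJ|$ and $|\cJ_1|r'^2/4\le|\cI|$. The pair therefore has size at most $4s/(rr')$. Set
\[
\tau=\max\Bigl\{\frac1{16K},\sqrt{\frac2{rr'}}\Bigr\},\qquad x=\tau r,\qquad y=\tau r'.
\]
Estimate $A(i,\cJ_t)$ by the measured row sum times the fraction of batch $t$ that falls in $\cJ_t$. Each term is at most $r/(8K\Lambda)\le2x/\Lambda$. Treat columns likewise. The threshold rule gives an $(x,y)$-layering whp, with no further pass.

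Since $xy\ge2$, Lemma~\ref{lem:layers} splits the pair into $2L$ rectangles of load at most $4\tau rr'$. If the second term defines $\tau$, then $rr'\le512K^2$ and $\pi'\le128K$. Otherwise $\pi'\le rr'/(4K)$, which gives the second alternative in \eqref{eq:split}.

\paragraph{Iteration.}
Start from $[n]\times[n]$ and use $g-1$ passes to split all current rectangles in parallel. This produces $m=\log^{O(g)}n$ rectangles. Suppose that one of them has load above $128K$. Let $s_t,\pi_t$ be the size and load of its ancestor after pass $t$.

Loads cannot increase under restriction, so the second alternative in \eqref{eq:split} holds at every step. Thus $\pi_t>K^{g-t}$, and $s_{g-1}\ge\pi_{g-1}>K$. It follows that
\[
n=s_0\ge s_{g-1}\prod_{t=1}^{g-1}K\pi_t>K^{1+2+\dots+g}=n,
\]
a contradiction. So every final load is at most $128K$.

\paragraph{Last pass.}
In each rectangle, obtain the row sums $r_i$ and sample an index $j(i)$ from each nonzero row. Let $Y$ have entry $r_i$ at $(i,j(i))$ and zeros elsewhere. Its mean is the restriction of $A$ to the rectangle. Each row of $Y$ has at most one nonzero entry. Whatever the dependence between rows, $\E Y^\top Y$ is therefore diagonal, with entries $\sum_{i\in\cI}r_iA_{ij}\le128K$ for $j\in\cJ$.

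The sum $X$ of these matrices has mean $A$ and satisfies $\E X^\top X\preceq128Km^2I$. By Lemma~\ref{lem:mean}, $O(Km^2\epsilon^{-2}\log^3n)$ copies suffice. Each costs $m\log^{O(1)}n$ columns.\qed

\section{Proofs for Section~\ref{sec:rg}}

\subsection{Proof of Theorem~\ref{thm:row}}

Constants here may depend on $\kappa$. It suffices to assume $\epsilon\le1/8$ and prove the bound with $C\epsilon$ in place of $\epsilon$. Let $h=C_1\epsilon^{-2}L$ with $C_1$ large.

In the first pass, obtain $D$ from $A\one$ and run Theorem~\ref{thm:approx}(b) with accuracy $\epsilon/(4\kappa)$. For every dyadic rate $p\in[1/(2n),1]$, also draw $O(L\log n)$ independent column samples at rate $p$. Query $\Phi_{Ch}$ restricted to each sample. The total dimension is $O(\epsilon^{-2}\log^5n)$.

If $D\le h$, the rate $p=1$ recovers $A$ and we are done. Otherwise use the rate $p\in[h/D,2h/D)$, for which whp all sampled columns are recovered. Define
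\[
Q=I-\hat U\hat U^\top,\qquad B=2QA/\hat\sigma_k,\qquad\gamma=\|B\|,\qquad\mu=\|\hat U\|_{2,\infty}.
\]
By \eqref{eq:reg} and the choice of $h$,
\[
\gamma\le2\kappa^2D^{-1/2}\le1/4,\qquad\gamma p^{-1/2}\le\epsilon.
\]
By the argument of Section~\ref{sec:refine}, the leading singular vectors $V_0$ of $\tilde A$ satisfy $\|QV_0\|\le\epsilon$. We condition on $V_0$.

\paragraph{Simulated power iterations.}
Let $\Xi_1,\dots,\Xi_L$ be the diagonal matrices of $L$ independent samples, with entry $1/p$ at sampled indices and zero elsewhere. Each $A\Xi_s$ is known. Let $V_s$ be an orthonormalization of $A\Xi_sV_{s-1}$, completed arbitrarily if the rank is deficient. Put $N_s=(\Xi_s-I)V_{s-1}$. For any fixed matrix $H$,
\begin{equation}\label{eq:var}
\E\bigl[\|HN_s\|_F^2\mid\Xi_1,\dots,\Xi_{s-1}\bigr]\le p^{-1}\sum_j\|He_j\|^2\|e_j^\top V_{s-1}\|^2.
\end{equation}
For $H=A$ the right side is at most $2kD^2/h$. Let $\cG_s$ be the event that $\|AN_r\|\le\epsilon\hat\sigma_k$ for all $r\le s$. Markov's inequality gives $\mathbb P(\cG_L)\ge0.95$.

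On $\cG_s$ we have $\|QV_s\|\le4\epsilon$, by induction. Indeed, the bound for $s-1$ shows that $A(V_{s-1}+N_s)$ has smallest singular value at least $\hat\sigma_k/2$. Therefore
\begin{equation}\label{eq:rec}
QV_s=B(QV_{s-1}+N_s)R_s\qquad\text{with }\|R_s\|\le1,
\end{equation}
and $\|QV_s\|\le4\gamma\epsilon+2\epsilon\le4\epsilon$.

\paragraph{Second moments of rows.}
Write $|Y|_s=(\E\|Y\|^2\mathbb I_{\cG_s})^{1/2}$ and $\mu_s=\max_j|e_j^\top V_s|_s$. For a fixed unit vector $b$, unrolling \eqref{eq:rec} gives, on $\cG_s$,
\[
\|b^\top QV_s\|\le\gamma^s+\sum_{m=1}^s\|b^\top B^mN_{s-m+1}\|.
\]
In the $m$th term, use $\cG_s\subseteq\cG_{s-m}$ and then \eqref{eq:var}. Since $\gamma^mp^{-1/2}\le4^{1-m}\epsilon$, we obtain
\begin{equation}\label{eq:rows}
|b^\top QV_s|_s\le4^{-s}+\epsilon\sum_{m=1}^s4^{1-m}\mu_{s-m}.
\end{equation}
Also $\mu_s\le\mu+\max_j|e_j^\top QV_s|_s$. Induction gives $\mu_s\le2\mu+2^{1-s}$. Substitute this into \eqref{eq:rows}, using $2^{-L}\le1/n$ and $\mu,\epsilon\ge n^{-1/2}$. The result is $|b^\top QV_L|_L\le12\epsilon\mu$.

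\paragraph{Second pass.}
Compute $AV_L$, orthonormalize it to get $V$, and put $\Pi=VV^\top$. On $\cG_L$ we have $QV=BQV_LR$ with $\|R\|\le1$, so $\|QV\|\le4\gamma\epsilon$. For each fixed $i$, Markov's inequality shows that, with probability at least $0.9$, the event $\cG_L$ holds and $\|e_i^\top QV\|\le60\gamma\epsilon\mu$. In that case,
\[
\|e_i^\top(\Pi-\hat U\hat U^\top)\|\le\|e_i^\top QV\|+\mu\|QV\|\le64\gamma\epsilon\mu.
\]

Carry out $C\log n$ independent runs from $V_0$, with all their final products in the same second pass. In that pass also compute $AV_0$, and orthonormalize it to get $V_*$. Let $\tilde U$ be the entrywise median of the matrices $\Pi V_*$ over the runs. By Hoeffding's inequality, whp
\[
\|\tilde U-\hat U\hat U^\top V_*\|_{2,\infty}\le64\sqrt k\,\gamma\epsilon\mu.
\]
Finally, $\|QV_*\|\le\gamma\epsilon$, so $\hat U^\top V_*$ is within $\gamma\epsilon$ of an orthogonal matrix. Hence $d_{2,\infty}(\tilde U,\hat U)\le C\epsilon D^{-1/2}\mu$.\qed

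\begin{thebibliography}{99}\small
\bibitem{AM} D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. \emph{J. ACM} 54, 2007.
\bibitem{AL} A. Auza and T. Lee. On the query complexity of connectivity with global queries. arXiv:2109.02115, 2021.
\bibitem{BE} L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. \emph{Distrib. Comput.} 22, 2010.
\bibitem{Be} F. Becker, M. Matamala, N. Nisse, I. Rapaport, K. Suchan and I. Todinca. Adding a referee to an interconnection network: what can(not) be computed in one round. \emph{IPDPS}, 2011.
\bibitem{BGIKS} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton}, 2008.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I, 2001.
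\bibitem{DEM} M. Derezi\'nski, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. \emph{SIAM Rev.} 53, 2011.
\bibitem{HP} M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. \emph{NeurIPS}, 2014.
\bibitem{JL} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. \emph{NeurIPS}, 2023.
\bibitem{JW} R. Jayaram and D. Woodruff. Perfect $L_p$ sampling in a data stream. \emph{SIAM J. Comput.} 50, 2021.
\bibitem{KW} P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
\bibitem{KL} M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. \emph{SIAM J. Comput.} 46, 2017.
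\bibitem{KK} Y. Kenneth-Mordoch and R. Krauthgamer. Cut-query algorithms with few rounds. arXiv:2506.20412, 2025.
\bibitem{LLV} C. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 2017.
\bibitem{LR} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43, 2015.
\bibitem{Mi} S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} 46, 2018.
\bibitem{MM} C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. \emph{NeurIPS}, 2015.
\bibitem{MR} C. Musco and I. Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179, 2026.
\bibitem{SPAM} R. Shepard, A. Wagner, J. Tilson and M. Minkoff. The subspace projected approximate matrix (SPAM) modification of the Davidson method. \emph{J. Comput. Phys.} 172, 2001.
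\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{Tr} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{TYUC} J. Tropp, A. Yurtsever, M. Udell and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.
\bibitem{ZT} Y. Zhang and M. Tang. Perturbation analysis of randomized SVD and its applications to statistics. arXiv:2203.10262.
\end{thebibliography}

\end{document}
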